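\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\begin{document}

\title{The Polynomial-Time Approximation Threshold for Maximizing $p$-Superseparable Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skowron introduced $p$-superseparable submodular functions and gave a scheme for maximizing them over $K$-element sets, in time exponential in $K$. We determine how well these functions can be maximized in polynomial time. For every real $p\ge 2$, the threshold in the value oracle model is exactly $1-(1-1/p)^p$. Every smaller ratio is achievable in randomized polynomial time, even under a matroid or a knapsack constraint. Every larger ratio requires $2^{\Omega(K)}$ queries. The algorithm rests on a new bound on the correlation gap, which also improves on $1-1/e$ for contention resolution in matroids of bounded arboricity. For the other two separability properties of Skowron the threshold remains $1-1/e$ for every fixed $p>1$.
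\end{abstract}

\section{Introduction}

We consider the problem of choosing $K$ elements of an $n$-element set $X$ so as to maximize a non-decreasing submodular function $v\colon 2^X\to\reals$, given by a value oracle. The greedy algorithm has approximation ratio $1-1/e$~\cite{NWF78}, and polynomially many queries do not suffice for a better constant~\cite{NW78}. The same ratio is achievable under a matroid constraint~\cite{CCPV11} and under a knapsack constraint~\cite{Svi04}.

To go further one has to restrict the instances. Skowron~\cite{Sko17} proposed the class of \emph{$p$-superseparable} functions, for which selecting a set $S$ lowers the sum of all marginal gains by at most $p\cdot v(S)$. The class contains coverage with frequencies at most $p$, committee elections with ballots of length $p$, and capacitated assignment with degrees at most $p$. Skowron showed that, for each $\alpha<1$, the $\lceil pK/(1-\alpha)+K\rceil$ individually best elements contain an $\alpha$-approximate solution. For fixed $p$ and $\alpha$, exhaustive search finds it with $n+2^{O(K)}$ queries. Later, Cervenjak, Gan, and Wirth~\cite{CGW23} used the property to reach the ratio $1-1/e-\epsilon$ in fewer parallel rounds.

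We ask whether superseparability improves the ratio achievable in \emph{polynomial} time, and by how much. For curvature, the parameter with which Skowron compares separability, the answer is known: curvature $c$ gives the threshold $1-c/e$~\cite{SVW17}. That result does not help here, since $2$-superseparable functions can have curvature one. We know of no earlier polynomial-time guarantee for the class that exceeds $1-1/e$ by a constant, even for $p=2$.

We show that for every real $p\ge2$ the threshold is
\[
  \rho(p)=1-\Big(1-\frac1p\Big)^p .
\]
Thus $\rho(2)=3/4$, $\rho(3)=19/27$, and $\rho(p)=1-\frac1e+\frac1{2ep}+O(p^{-2})$. Theorem~\ref{thm:alg} gives a $(\rho(p)-\epsilon)$-approximation under any matroid constraint, in time polynomial in $n$ and $1/\epsilon$ and independent of $p$. It also covers a knapsack constraint, for fixed $\epsilon$. Theorem~\ref{thm:lower} shows that each ratio above $\rho(p)$ needs $2^{\Omega(K)}$ queries, already under a cardinality constraint. So $\rho(p)$ is precisely the point beyond which the exponential running time of Skowron's scheme is unavoidable. We do not determine the threshold for $1<p<2$.

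The expression $\rho(p)$ is familiar from more special settings. Ageev and Sviridenko~\cite{AS04} obtained it for explicitly given coverage instances with frequencies at most $p$, by rounding a linear program with a variable for each point to be covered. A general superseparable function has no such decomposition. The ratio $\rho(n/K)$ is achievable for all non-decreasing submodular functions, and is optimal when $n/K$ is a fixed integer~\cite{FNS11,Von13,FSS24}. In our setting $n/K$ is unbounded, and first shrinking the ground set by Skowron's theorem loses more than this bound gains. Finally, $\rho(n)$ appears in contention resolution on $n$ elements~\cite{CVZ14}.

Our main tool, Theorem~\ref{thm:gap}, compares the multilinear extension of $v$ with the linear upper bounds of Nemhauser and Wolsey~\cite{NW81}. Calinescu et al.~\cite{CCPV07} proved such a comparison with factor $1-1/e$. Given a fractional solution $y$, they let each element $x$ arrive by a Poisson clock of rate $y_x$, with all clocks started together. We modify their argument in two ways. The rate of $x$ is a particular convex combination of $y_x$ and $1/p$. Moreover, the clocks start at different times, chosen so that the process ends exactly at $y$. Superseparability compensates for the clocks that have not yet started.

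The comparison becomes an algorithm through online gradient ascent~\cite{Zin03}. This step is standard in work on the ratio $1-1/e$~\cite{HLS20,ZDCHY22,PA24}, which builds on the non-oblivious local search of Filmus and Ward~\cite{FW14}.

Theorem~\ref{thm:gap} also shows that the correlation gap~\cite{ADSY12} of a $p$-superseparable function is at least $\rho(p)$, whatever the size of the ground set. Husi\'c et al.~\cite{HKLV22} bounded the correlation gap of a matroid in terms of its rank and girth; for fixed girth their bound tends to $1-1/e$ as the rank grows. We obtain $\rho(p)$ for every matroid that is covered by $p$ independent sets.

\section{Notation and Definitions}\label{sec:prelims}

Let $X$ be a set of $n$ elements. For $v\colon2^X\to\reals$ we write $v(x\mid S)=v(S\cup\{x\})-v(S)$, which is zero if $x\in S$. All our objective functions are non-decreasing and submodular, that is, $v(x\mid S)\ge v(x\mid S')\ge0$ whenever $S\subseteq S'$. We assume that $v(\emptyset)=0$, and we put $w_x=v(\{x\})$.

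\begin{definition}[Skowron~\cite{Sko17}]\label{def:sep}
The function $v$ is \emph{$p$-superseparable} if for all $S\subseteq X$,
\begin{equation}\label{eq:sep}
  \sum_{x\in X}\big(w_x-v(x\mid S)\big)\le p\cdot v(S).
\end{equation}
It is \emph{$p$-subseparable} if $\sum_{x\in X}v(x\mid S)\le p\,(v(X)-v(S))$ for all $S$, and \emph{rev-$p$-subseparable} if the reverse of this last inequality holds for all $S$.
\end{definition}

Each summand in~\eqref{eq:sep} lies between $0$ and $v(S)$. Hence every $v$ is $n$-superseparable.\footnote{Skowron allows $v(\emptyset)>0$. Subtracting $v(\emptyset)$ preserves~\eqref{eq:sep} if $p\le n$, and for $p>n$ the condition is then automatic. An approximation guarantee for $v-v(\emptyset)$ implies the same guarantee for $v$. So our normalization loses nothing.} Also, as noted in~\cite[Lemma~2]{CGW23}, we may drop summands. This gives
\begin{equation}\label{eq:hered}
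  v(S)+\frac1p\sum_{x\in Y}v(x\mid S)\ \ge\ \frac1p\sum_{x\in Y}w_x
  \qquad\text{for all }S,Y\subseteq X.
\end{equation}
In particular, deleting elements preserves $p$-superseparability. So does taking non-negative linear combinations of functions.

\begin{example}\label{ex:local}
If $v(S)$ depends only on $S\cap Y$ for a fixed set $Y$ of at most $p$ elements, then~\eqref{eq:sep} has at most $p$ non-zero summands. Hence every sum of such functions is $p$-superseparable.
\end{example}

\begin{example}\label{ex:matroid}
Call a matroid on $X$ with rank function $r$ \emph{$p$-sparse} if $|Z|\le p\cdot r(Z)$ for all $Z\subseteq X$; in other words, its fractional arboricity is at most $p$. For such a matroid and any $Y\subseteq X$, let $v(S)=r(S\cap Y)$. The left-hand side of~\eqref{eq:sep} counts the elements of $Y$ spanned by $S\cap Y$, and these form a set of rank $v(S)$. Hence $v$ is $p$-superseparable.
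\end{example}

\begin{problem}[\textsc{BestKSubset}]
Given a value oracle for $v$ and an integer $K$, maximize $v(S)$ subject to $|S|\le K$.
\end{problem}

We also consider two generalizations. Under a \emph{matroid constraint}, $S$ must be independent in a matroid given by an independence oracle. Under a \emph{knapsack constraint}, the elements have positive costs and the cost of $S$ must not exceed a budget. The optimal value is denoted by $\OPT$. An $\alpha$-approximation algorithm returns a feasible set of expected value at least $\alpha\OPT$. We count oracle calls, elementary operations on reals, and uniform random draws as single steps.

For $y\in[0,1]^X$, let $R(y)$ contain each $x$ independently with probability $y_x$. The \emph{multilinear extension} of $v$ is $F(y)=\E\,v(R(y))$. It satisfies
\begin{equation}\label{eq:partial}
  (1-y_x)\,\partial_xF(y)=\E\,v(x\mid R(y)).
\end{equation}
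The \emph{concave closure} $v^+(y)$ is the largest value of $\E\,v(O)$ over random sets $O$ with $\Pr[x\in O]=y_x$ for all $x$. The \emph{correlation gap} of $v$ is the infimum of $F(y)/v^+(y)$. We define
\[
  U_y(S)=v(S)+\sum_{x\in X}y_x\,v(x\mid S).
\]
For all $O,S\subseteq X$, monotonicity and submodularity give
\begin{equation}\label{eq:nw}
  v(O)\le v(S)+\sum_{x\in O}v(x\mid S).
\end{equation}
Averaging over $O$ shows that $v^+(y)\le U_y(S)$ for every $S$.

\section{An Algorithm for Maximizing $p$-superseparable Submodular Functions}\label{sec:alg}

Throughout this section $p\ge2$ is real and $\rho=\rho(p)$. We set
\[
  L=p\ln\frac{p}{p-1},\qquad
  \theta=1-\frac{\frac{p}{p-1}-L}{e^L-1-L},\qquad
  \lambda(t)=\theta t+\frac{1-\theta}{p}.
\]
Note that $\rho=1-e^{-L}$. An element with fractional value $t$ will get a clock of rate $\lambda(t)$. We first prove the one numerical fact that we need about these rates. It holds with equality at $t=1/p$, and this forces the choice of $\theta$.

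\begin{lemma}\label{lem:scalar}
We have $\frac12\le\theta<1$, and for all $t\in[0,1]$,
\begin{equation}\label{eq:scalar}
  \lambda(t)\Big(1-(1-t)^{1/\lambda(t)}\Big)\ge\rho t .
\end{equation}
\end{lemma}

\begin{proof}
Let $c=1/p$ and $q=e^{-L}=(1-c)^p$. From $c<-\ln(1-c)<c/(1-c)$ we get $1<L<1/(1-c)$, so $\theta<1$. Since $p\ge2$, Bernoulli's inequality gives $(1+\frac1{p-1})^{p-1}\ge2$. Therefore
\[
  \frac{q}{1-c}\le\frac12\le\frac{L}{1+L}.
\]
It follows that $1-(1-c)L\le1-q(1+L)=q(e^L-1-L)$, that is, $(1-\theta)(1-c)\le q$. Hence $\theta\ge\frac12$ and
\[
  \lambda(1)=1-(1-\theta)(1-c)\ge\rho .
\]
This proves~\eqref{eq:scalar} for $t=1$.

Let $\mu(t)=\lambda(t)-\rho t$. Then $\mu(t)=(1-t)\mu_0+t\mu_1$, where $\mu_0=(1-\theta)c>0$ and $\mu_1=\lambda(1)-\rho\ge0$. So $\mu$ is positive on $[0,1)$, and there~\eqref{eq:scalar} is equivalent to $h(t)\ge0$, where
\[
  h(t)=\lambda(t)\ln\frac{\mu(t)}{\lambda(t)}-\ln(1-t).
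\]
Using the identity $\lambda\mu'-\mu\lambda'=-\rho\mu_0$, we compute
\[
  h'=\theta\ln\frac\mu\lambda-\frac{\rho\mu_0}{\mu}+\frac1{1-t},
  \qquad
  h''=\frac1{(1-t)^2}-\frac{\rho^2\mu_0^2}{\lambda\mu^2}.
\]
Clearly $h(0)=0$. Since $\lambda(c)=c$ and $\mu(c)=cq$, we also have $h(c)=0$ and
\[
  h'(c)=-\theta L-(1-\theta)(e^L-1)+\frac1{1-c}
       =\frac1{1-c}-L-(1-\theta)(e^L-1-L)=0 .
\]
By Rolle's theorem, applied twice, $h''(t_0)=0$ for some $t_0\in(0,c)$. The sign of $h''(t)$ is the sign of
\[
  \lambda(t)\Big(\mu_0+\frac{t}{1-t}\,\mu_1\Big)^2-\rho^2\mu_0^2,
\]
which is strictly increasing in $t$. Thus $h$ is concave on $[0,t_0]$ and convex on $[t_0,1)$. Convexity and $h(c)=h'(c)=0$ give $h\ge0$ on $[t_0,1)$. Concavity, with $h(0)=0$ and $h(t_0)\ge0$, gives $h\ge0$ on $[0,t_0]$.
\end{proof}

Next we attach to each fractional point a distribution over sets. It depends on $p$ but not on $v$.

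\begin{definition}\label{def:dist}
For $y\in[0,1]^X$ and $s\in(0,1]$, let $z(s)\in[0,1]^X$ be given by
\[
  z_x(s)=\max\big\{0,\ 1-(1-y_x)\,s^{-\lambda(y_x)}\big\}.
\]
To sample from $\calD_y$, draw $s$ uniformly from $[1-\rho/\theta,\,1]$. Return $R(z(s))$ if $s>0$, and $\emptyset$ otherwise.
\end{definition}

In terms of clocks, $\ln s$ is the time, and $z_x(s)$ is the probability that $x$ has arrived by then.

\begin{theorem}\label{thm:gap}
Let $p\ge2$ and let $v$ be non-decreasing, submodular, and $p$-superseparable. For every $y\in[0,1]^X$,
\[
  F(y)\ \ge\ \rho(p)\cdot\E_{S\sim\calD_y}\,U_y(S).
\]
\end{theorem}

\begin{proof}
Write $\lambda_x=\lambda(y_x)$, and note that $U_y(\emptyset)=\sum_xy_xw_x$. For all $S,Y\subseteq X$ we have
\begin{align}
 v(S)+\sum_{x\in Y}\lambda_xv(x\mid S)
  &=\theta\Big(v(S)+\sum_{x\in Y}y_xv(x\mid S)\Big)
    +(1-\theta)\Big(v(S)+\frac1p\sum_{x\in Y}v(x\mid S)\Big)\notag\\
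  &\ge\theta\Big(U_y(S)-\sum_{x\notin Y}y_xw_x\Big)+\frac{1-\theta}{p}\sum_{x\in Y}w_x\notag\\
  &=\theta\big(U_y(S)-U_y(\emptyset)\big)+\sum_{x\in Y}\lambda_xw_x .\label{eq:pointwise}
\end{align}
Here we used $v(x\mid S)\le w_x$ in the first bracket and~\eqref{eq:hered} in the second.

Let $\sigma_x=(1-y_x)^{1/\lambda_x}$, and let $Y(s)=\{x:\sigma_x<s\}$ be the set of elements with $z_x(s)>0$. Consider $s\in(0,1)$ different from all the $\sigma_x$. Then $s\,z_x'(s)=\lambda_x(1-z_x(s))$ for $x\in Y(s)$, and $z'_x(s)=0$ for the other elements. Writing $R_s=R(z(s))$, we obtain
\begin{align*}
 \frac{d}{ds}\big(s\,F(z(s))\big)
  &=\E\Big[v(R_s)+\sum_{x\in Y(s)}\lambda_x\,v(x\mid R_s)\Big]&&\text{by~\eqref{eq:partial}}\\
  &\ge\theta\big(\E\,U_y(R_s)-U_y(\emptyset)\big)+\sum_{x\in Y(s)}\lambda_xw_x&&\text{by~\eqref{eq:pointwise}.}
\end{align*}
The function $s\,F(z(s))$ is non-negative, continuous, and piecewise smooth with bounded derivative. At $s=1$ it equals $F(y)$. Let $s_0=\max\{0,1-\rho/\theta\}$. Integrating over $(s_0,1)$ gives
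\[
 F(y)\ge\theta\int_{s_0}^1\E\,U_y(R_s)\,ds-\theta(1-s_0)\,U_y(\emptyset)
   +\sum_{x\in X}w_x\lambda_x\big(1-\max\{s_0,\sigma_x\}\big).
\]

We claim that $\lambda_x(1-\max\{s_0,\sigma_x\})\ge\rho y_x$ for every $x$. If $\sigma_x\ge s_0$, this is Lemma~\ref{lem:scalar}. Otherwise $s_0>0$, and $\lambda_x(1-s_0)=\lambda_x\rho/\theta\ge\rho y_x$. So the last sum is at least $\rho\,U_y(\emptyset)$, and
\[
 F(y)\ge\theta\int_{s_0}^1\E\,U_y(R_s)\,ds+\big(\rho-\theta(1-s_0)\big)\,U_y(\emptyset).
\]
In Definition~\ref{def:dist} the variable $s$ has density $\theta/\rho$, and it is non-positive with probability $1-\theta(1-s_0)/\rho$. Hence the right-hand side equals $\rho\,\E_{S\sim\calD_y}U_y(S)$.
\end{proof}

Since $U_y(S)\ge v^+(y)$ for every $S$, we get the following.

\begin{corollary}\label{cor:gap}
For $p\ge2$, the correlation gap of a non-decreasing, submodular, $p$-superseparable function is at least $\rho(p)$.
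\end{corollary}

For integer $p$ this is attained by $v(S)=\min\{1,|S|\}$ on $p$ elements, at $y=(1/p,\dots,1/p)$.

Theorem~\ref{thm:gap} also tells us how to improve a poor fractional solution. If $F(y)<\rho\,\OPT$, then by~\eqref{eq:nw} the marginal gains at a set drawn from $\calD_y$ point, on average, towards the optimum. Algorithm~\ref{alg:main} follows this direction. It works over a non-empty compact convex set $P\subseteq[0,1]^X$, and $\Pi_P$ denotes Euclidean projection onto $P$. We let $W=\max_xw_x$ and assume $W>0$, as otherwise $v$ is identically zero.

\begin{algorithm}[t]
\small
\SetKwInput{KwParameters}{Parameters}
\KwParameters{a $p$-superseparable function $v$, a convex set $P$, and an accuracy $\epsilon\in(0,1)$.}
$N\leftarrow\lceil n^2/\epsilon^2\rceil$, \quad $\eta\leftarrow\epsilon/(nW)$, \quad $y^1\leftarrow$ any point of $P$\;
\For{$i\leftarrow1$ \KwTo $N$}{
  draw $S_i$ from $\calD_{y^i}$\;
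  $g^i\leftarrow\big(v(x\mid S_i)\big)_{x\in X}$\;
  $y^{i+1}\leftarrow\Pi_P(y^i+\eta g^i)$\;
}
\Return{one of $y^1,\dots,y^N$, chosen uniformly at random}\;
\caption{Computing a fractional solution for a $p$-superseparable function.}
\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:ascent}
Algorithm~\ref{alg:main} makes $O(n^3/\epsilon^2)$ value queries. Its output $y\in P$ satisfies $\E\,F(y)\ge\rho\,(v(O)-\epsilon W)$ for every set $O$ whose indicator vector $\one_O$ lies in $P$.
\end{lemma}

\begin{proof}
Each iteration makes at most $n+1$ queries. Projection onto $P$ does not increase the distance to $\one_O$, so
\[
 \|y^{i+1}-\one_O\|^2\le\|y^i-\one_O\|^2-2\eta\langle g^i,\one_O-y^i\rangle+\eta^2\|g^i\|^2 .
\]
We sum over $i$ and use $\|y^1-\one_O\|^2\le n$ and $\|g^i\|^2\le nW^2$. In every execution,
\[
 \sum_{i=1}^N\langle g^i,\one_O-y^i\rangle\le\frac n{2\eta}+\frac{\eta NnW^2}2\le N\epsilon W .
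\]
By~\eqref{eq:nw} we have $U_{y^i}(S_i)\ge v(O)-\langle g^i,\one_O-y^i\rangle$. Hence $\frac1N\sum_iU_{y^i}(S_i)\ge v(O)-\epsilon W$. Theorem~\ref{thm:gap}, applied conditionally on $y^i$, gives $\E\,F(y^i)\ge\rho\,\E\,U_{y^i}(S_i)$. Averaging over $i$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:alg}
For each real $p\ge2$ and each $\epsilon\in(0,1)$ there is a randomized $(\rho(p)-\epsilon)$-approximation algorithm for maximizing a non-decreasing, submodular, $p$-superseparable function
\begin{enumerate}
\item under a matroid constraint, and in particular for \textsc{BestKSubset}, in time $\mathrm{poly}(n,1/\epsilon)$;
\item under a knapsack constraint, in time $n^{O(1/\epsilon)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases we first delete the elements that are infeasible on their own. This preserves $p$-superseparability and ensures that $W\le\OPT$.

For a matroid, let $P$ be the convex hull of the indicator vectors of the independent sets. Projecting onto $P$ is a separable convex quadratic problem over a polymatroid, and takes polynomial time~\cite{Fuj80,Gro91}. Lemma~\ref{lem:ascent} gives $y\in P$ with $\E\,F(y)\ge(\rho-\epsilon)\OPT$. Given any $y\in P$, randomized pipage rounding~\cite{CCPV11} returns, in polynomial time, an independent set of expected value at least $F(y)$.

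For a knapsack we add the usual partial enumeration~\cite{AS04,Svi04}. Let $\ell=\lceil1/\epsilon\rceil$. We try all feasible sets of at most $\ell$ elements, so assume that an optimal set $O$ is larger. For each feasible $G$ with $|G|=\ell$, let $P_G$ consist of the points $y\in[0,1]^X$ that respect the budget and satisfy
\[
  y_x=1\ \text{ for }x\in G,\qquad y_x=0\ \text{ whenever }v(x\mid G)>v(G)/\ell .
\]
If $G$ consists of the first $\ell$ elements in a greedy ordering of $O$, then $\one_O\in P_G$.

We run Algorithm~\ref{alg:main} on each $P_G$. This set is a box cut by one half-space, so projection takes polynomial time. We round the output as follows. If two coordinates $x,x'$ are fractional, consider the line through the current point in the direction $\one_{\{x\}}/\cost(x)-\one_{\{x'\}}/\cost(x')$. Along it the cost is constant, and $F$ is convex because it is multilinear and $\partial_x\partial_{x'}F\le0$. We move to one of the two ends of this line in the cube, at random, preserving the mean. This does not decrease $\E\,F$, and it makes one more coordinate integral. If a single fractional coordinate $x$ remains at the end, we set it to zero and lose at most $v(x\mid G)\le\epsilon\OPT$.

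The best set found has expected value at least $(\rho-2\epsilon)\OPT$. It remains to replace $\epsilon$ by $\epsilon/2$.
\end{proof}

The value of $p$ need not be known. Every function is $n$-superseparable and $|\rho'(p)|\le1$ for $p\ge2$. So we can try $2,2+\epsilon,2+2\epsilon,\dots$ up to $n+1$ and keep the best solution, at an additional loss of at most $\epsilon$.

\section{Lower Bounds for Maximizing $p$-separable Submodular Functions}\label{sec:lower}

We now show that $\rho(p)$ cannot be improved. Following Nemhauser and Wolsey~\cite{NW78} and Vondr\'ak~\cite{Von13}, we hide a good set $O$ in a function that, on typical queries, depends only on the size of the queried set. The additional requirement here is that the function satisfy~\eqref{eq:sep} exactly, for all sets and for a given real $p$.

Fix $p\ge2$, $\delta\in(0,\frac12]$, and an integer $K\ge3/\delta$. Let $n=\lceil pK\rceil$ and
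\[
 A=(1+\delta)K,\qquad B=(p-1)A,\qquad
 \tau=\frac{1-\delta}{p-1+\delta},\qquad
 \gamma=1-(p-1)\tau=\frac{p\delta}{p-1+\delta}.
\]
These parameters satisfy
\begin{equation}\label{eq:params}
 (1-\delta)K\le\tau B\le(1-\delta)A\le A-1
 \qquad\text{and}\qquad \gamma B\le p\delta A .
\end{equation}
For $a,b>0$ define
\[
 Q(a,b)=\begin{cases}
  (a+b)^p&\text{if }a\ge\tau b,\\
  (1+\tau)^{p-1}\,b^{p-1}(\gamma b+pa)&\text{if }a\le\tau b.
 \end{cases}
\]
The second expression is the tangent to the first, in the variable $a$, at $a=\tau b$. For a $K$-element set $O\subseteq X$ we put
\[
 v_O(S)=1-\frac{Q\big(A-|S\cap O|,\ B-|S\setminus O|\big)}{(pA)^p}.
\]
The two arguments of $Q$ are at least $a_0=A-K\ge3$ and $b_0=B-(n-K)>(p-1)\delta K-1\ge2$, respectively.

\begin{lemma}\label{lem:hard}
The function $v_O$ is non-decreasing, submodular, and $p$-superseparable. Moreover, $v_O(\emptyset)=0$, $v_O\le1$, and $v_O(O)\ge1-2\delta$.
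\end{lemma}

\begin{proof}
On the ray $a=\tau b$ both expressions for $Q$ equal $((1+\tau)b)^p$, and all their first partial derivatives equal $p((1+\tau)b)^{p-1}$. So $Q$ is continuously differentiable, positive, and homogeneous of degree $p$. As $p\ge2$, the derivatives $Q_a$ and $Q_b$ are non-negative and non-decreasing in both variables within each region, and hence everywhere. The same is then true of
\[
 \Delta_1(a,b)=Q(a,b)-Q(a-1,b),\qquad \Delta_2(a,b)=Q(a,b)-Q(a,b-1).
\]
After division by $(pA)^p$, these are the marginal gains of the unselected elements inside and outside $O$. Thus $v_O$ is non-decreasing and submodular.

We have $v_O\le1$ because $Q>0$, and $v_O(\emptyset)=0$ because $Q(A,B)=(pA)^p$. By~\eqref{eq:params}, $\delta K\le\tau B$ and $(1+\tau)B\le pA$. Therefore
\[
 Q(\delta K,B)=\big((1+\tau)B\big)^{p-1}(\gamma B+p\delta K)\le2\delta\,(pA)^p,
\]
which gives $v_O(O)\ge1-2\delta$.

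Superseparability will follow from Euler's identity $aQ_a+bQ_b=pQ$, once we control the error of replacing derivatives by differences. We claim that for $0<a\le A$ and $0<b\le B$, off the ray,
\begin{equation}\label{eq:second}
 Q_{aa}(a,b)\le p(p-1)(a+B)^{p-2},\qquad Q_{bb}(a,b)\le p(p-1)(A+b)^{p-2}.
\end{equation}
This is clear if $a>\tau b$. If $a<\tau b$, then $Q_{aa}=0$ and, as $\gamma+(p-2)\tau=1-\tau$,
\[
 Q_{bb}=p(p-1)(1+\tau)^{p-1}b^{p-2}\Big(\gamma+(p-2)\frac ab\Big)
  \le p(p-1)(1-\tau^2)(\tau b+b)^{p-2}.
\]
Since $\tau b\le A$, the claim follows.

Let $\xi=p(p-1)\int_0^1(1-t)(A+B-t)^{p-2}\,dt$. For $a_0\le a\le A$ and $b_0\le b\le B$, Taylor's formula and~\eqref{eq:second} give
\[
 Q_a-\Delta_1=\int_0^1(1-t)\,Q_{aa}(a-t,b)\,dt\le\xi,\qquad
 Q_b-\Delta_2=\int_0^1(1-t)\,Q_{bb}(a,b-t)\,dt\le\xi .
\]
Both bounds are equalities at $(A,B)$, because $A-1\ge\tau B$. By Euler's identity,
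\[
 a\,\Delta_1(a,b)+b\,\Delta_2(a,b)\ge p\,Q(a,b)-(A+B)\xi,
\]
with equality at $(A,B)$. Now fix $S$, and let $a=A-|S\cap O|$ and $b=B-|S\setminus O|$. Using also the monotonicity of $\Delta_1$ and $\Delta_2$, we get
\begin{align*}
 (pA)^p\sum_{x\in X}v_O(x\mid S)&=(a-a_0)\,\Delta_1(a,b)+(b-b_0)\,\Delta_2(a,b)\\
 &\ge p\,Q(a,b)-(A+B)\xi-a_0\Delta_1(A,B)-b_0\Delta_2(A,B),
\end{align*}
with equality for $S=\emptyset$. Subtracting this inequality from the equality for $\emptyset$ yields
\[
 \sum_{x\in X}\big(v_O(\{x\})-v_O(x\mid S)\big)\le p\cdot\frac{Q(A,B)-Q(a,b)}{(pA)^p}=p\cdot v_O(S).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Fix reals $p\ge2$ and $\alpha>\rho(p)$. Every randomized $\alpha$-approximation algorithm for \textsc{BestKSubset} with non-decreasing, submodular, $p$-superseparable functions makes $2^{\Omega(K)}$ value queries in the worst case, even when $n=\lceil pK\rceil$.
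\end{theorem}

\begin{proof}
Choose $\delta\in(0,\frac12]$ with $\alpha(1-2\delta)\ge\rho(p)+\delta$, and let $O$ be a uniformly random $K$-element set. Define
\[
 \bar v(S)=1-\Big(1-\frac{|S|}{pA}\Big)^p .
\]
Fix $S$, and let $a=A-|S\cap O|$ and $b=B-|S\setminus O|$. The sum $a+b=pA-|S|$ is not random, and it is at least $p\delta K-1\ge p\delta K/2$. Since $K/n\le1/p$, we have $\E\,a\ge(a+b)/p$.

If $v_O(S)\ne\bar v(S)$, then $a<\tau b$, which is equivalent to $a<(1-\delta)(a+b)/p$. In this case $|S\cap O|$ exceeds its mean by more than $\delta^2K/2$. Hoeffding's inequality for $K$ draws without replacement~\cite{Hoe63} bounds the probability of an excess $d$ by $e^{-2d^2/K}$. Hence
\[
 \Pr\big[v_O(S)\ne\bar v(S)\big]\le e^{-\delta^4K/2}.
\]

Consider an algorithm that makes at most $m$ queries, counting a final query to its output. Fix its random choices and run it against $\bar v$ for at most $m$ queries. The queried sets do not depend on $O$. So, with probability at least $1-me^{-\delta^4K/2}$, the run against $v_O$ is identical. Its output $S$ has at most $K\le A$ elements, and thus $v_O(S)=\bar v(S)\le\rho(p)$. In every other case the value is at most $1$.

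It follows that for some $O$ the expected value of the output is at most $\rho(p)+me^{-\delta^4K/2}$. By Lemma~\ref{lem:hard}, it must be at least $\alpha(1-2\delta)\ge\rho(p)+\delta$. Therefore $m\ge\delta e^{\delta^4K/2}$.
\end{proof}

The other two properties in Definition~\ref{def:sep} give no advantage in polynomial time when $p$ is a constant.

\begin{proposition}\label{prop:other}
Fix $p>1$ and $\alpha>1-1/e$. No algorithm with polynomially many queries is an $\alpha$-approximation for \textsc{BestKSubset} on all non-decreasing submodular functions that are $p$-subseparable. The same holds for rev-$p$-subseparable functions.
\end{proposition}

\begin{proof}
We reduce from the unrestricted problem, for which no constant above $1-1/e$ is achievable with polynomially many queries, even with randomization~\cite{NW78,Von13}. Scale the given function $v$ so that $W=1$. Then $v\le n$ and $\OPT\ge1$.

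Let $C=pn/(p-1)$, and add a set $Z$ of $\lceil KC/\epsilon\rceil$ new elements. For $S\subseteq X$ and $T\subseteq Z$, put $t=|T|/|Z|$ and
\[
 v'(S\cup T)=C-(1-t)\big(C-v(S)\big).
\]
The marginal gains of unselected elements are $(1-t)\,v(x\mid S)$ in $X$ and $(C-v(S))/|Z|$ in $Z$. So $v'$ is non-decreasing and submodular. Since $n=(p-1)(C-n)$, the gains sum to at most
\[
 (1-t)\big(n+C-v(S)\big)\le p\,(1-t)\big(C-v(S)\big)=p\,\big(v'(X\cup Z)-v'(S\cup T)\big).
\]
Hence $v'$ is $p$-subseparable. For $|T|\le K$ we have $v(S)\le v'(S\cup T)\le v(S)+\epsilon$. Thus an $\alpha$-approximation for $v'$ gives an $(\alpha-\epsilon)$-approximation for $v$, which is impossible for small $\epsilon$.

For the second claim, replace each element by $\lceil p\rceil$ copies, and give a set of copies the value $v(S)$ of the set $S$ of its originals. The optimum does not change. The marginal gains sum to $\lceil p\rceil\sum_xv(x\mid S)$, which is at least $p\,(v(X)-v(S))$ by~\eqref{eq:nw}.
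\end{proof}

\section{Applications}\label{sec:applications}

We first apply the algorithm to the problems that motivated superseparability, and then apply the correlation gap bound to matroids.

\subsection{Item Selection and Assignment}

Suppose that each agent is interested in at most $k$ items and has an arbitrary non-decreasing submodular utility for subsets of them. This includes the ordered weighted average model with non-increasing weights and $k$-approval utilities~\cite[Section~4.1]{Sko17}. By Example~\ref{ex:local}, the total utility is $k$-superseparable.

In the capacitated variant, each item can serve a limited number of agents, and $v(S)$ is the largest weight of an assignment of agents to the items in $S$. This function is non-decreasing and submodular, and it is $k$-superseparable if each agent is adjacent to at most $k$ items~\cite[Section~4.2]{Sko17}.

\begin{corollary}
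For $k\ge2$ and fixed $\epsilon>0$, both objectives admit a randomized polynomial-time $(\rho(k)-\epsilon)$-approximation under a matroid or a knapsack constraint on the items.
\end{corollary}

For explicitly given special cases, such ratios can be obtained from problem-specific linear programs in the manner of~\cite{AS04}. Algorithm~\ref{alg:main} uses only the total value of a set. It never sees the agents, and its number of queries does not depend on $k$.

\subsection{Contention Resolution in Sparse Matroids}

Consider a matroid on $X$ with polytope $P$. A \emph{$c$-balanced contention resolution scheme} receives $y\in P$ and the random set $R(y)$. It returns an independent set $I\subseteq R(y)$ such that $\Pr[x\in I]\ge c\,y_x$ for all $x$. For weights $u\in\reals_{\ge0}^X$, let $r_u(S)$ be the largest weight of an independent subset of $S$. Chekuri, Vondr\'ak, and Zenklusen~\cite{CVZ14} showed that a $c$-balanced scheme exists if and only if $\E\,r_u(R(y))\ge c\,\langle u,y\rangle$ for all $u\ge0$ and $y\in P$. For general matroids the best constant is $1-1/e$.

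\begin{corollary}\label{cor:crs}
Let $p\ge2$. Every weighted rank function of a $p$-sparse matroid has correlation gap at least $\rho(p)$, and the matroid has a $\rho(p)$-balanced contention resolution scheme.
\end{corollary}

\begin{proof}
The greedy algorithm for matroids gives $r_u(S)=\int_0^\infty r(S\cap\{x:u_x>t\})\,dt$. By Example~\ref{ex:matroid}, $r_u$ is $p$-superseparable, so Corollary~\ref{cor:gap} applies. Each $y\in P$ is a convex combination of indicator vectors of independent sets, so $r_u^+(y)\ge\langle u,y\rangle$. The criterion above therefore holds with $c=\rho(p)$.
\end{proof}

A matroid covered by $p$ independent sets is $p$-sparse. The rank-one uniform matroid on $p$ elements shows that $\rho(p)$ is optimal for this class. For example, the graphic matroid of a simple planar graph has a $19/27$-balanced scheme, and it has a $3/4$-balanced scheme if the graph is also triangle-free.

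\section{Conclusions}

For real $p\ge2$ we have located the boundary between polynomial and exponential query complexity for $p$-superseparable functions. Ratios below $1-(1-1/p)^p$ are achievable in polynomial time. Fixed ratios strictly between this value and $1$ need $2^{\Omega(K)}$ queries, and Skowron's scheme achieves them with $n+2^{O(K)}$. Of the three separability properties, only superseparability moves the threshold for constant $p>1$.

Two questions remain. The first is the threshold for $1<p<2$, since Lemmas~\ref{lem:scalar} and~\ref{lem:hard} both use $p\ge2$. The second is whether a deterministic polynomial-time algorithm can achieve $\rho(p)-\epsilon$.

\begin{thebibliography}{99}
\small

\bibitem{AS04} A.~Ageev and M.~Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. \emph{Journal of Combinatorial Optimization}, 8(3), 2004.

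\bibitem{ADSY12} S.~Agrawal, Y.~Ding, A.~Saberi, and Y.~Ye. Price of correlations in stochastic optimization. \emph{Operations Research}, 60(1), 2012.

\bibitem{CCPV07} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a submodular set function subject to a matroid constraint. In \emph{Proceedings of IPCO}, 2007.

\bibitem{CCPV11} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem{CGW23} P.~Cervenjak, J.~Gan, and A.~Wirth. Fast parallel algorithms for submodular $p$-superseparable maximization. arXiv:2311.13123, 2023.

\bibitem{CVZ14} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM Journal on Computing}, 43(6), 2014.

\bibitem{FNS11} M.~Feldman, J.~Naor, and R.~Schwartz. A unified continuous greedy algorithm for submodular maximization. In \emph{Proceedings of FOCS}, 2011.

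\bibitem{FSS24} Y.~Filmus, R.~Schwartz, and A.~Smal. Separating coverage and submodular: Maximization subject to a cardinality constraint. arXiv:2411.05553, 2024.

\bibitem{FW14} Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM Journal on Computing}, 43(2), 2014.

\bibitem{Fuj80} S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Mathematics of Operations Research}, 5(2), 1980.

\bibitem{Gro91} H.~Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. \emph{European Journal of Operational Research}, 54(2), 1991.

\bibitem{HLS20} N.~Harvey, C.~Liaw, and T.~Soma. Improved algorithms for online submodular maximization via first-order regret bounds. In \emph{Proceedings of NeurIPS}, 2020.

\bibitem{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301), 1963.

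\bibitem{HKLV22} E.~Husi\'c, Z.~K. Koh, G.~Loho, and L.~V\'egh. On the correlation gap of matroids. arXiv:2209.09896, 2022.

\bibitem{NW78} G.~Nemhauser and L.~Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Mathematics of Operations Research}, 3(3), 1978.

\bibitem{NW81} G.~Nemhauser and L.~Wolsey. Maximizing submodular set functions: Formulations and analysis of algorithms. \emph{Annals of Discrete Mathematics}, 11, 1981.

\bibitem{NWF78} G.~Nemhauser, L.~Wolsey, and M.~Fisher. An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14, 1978.

\bibitem{PA24} M.~Pedramfar and V.~Aggarwal. From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. In \emph{Proceedings of NeurIPS}, 2024. arXiv:2405.00065.

\bibitem{Sko17} P.~Skowron. FPT approximation schemes for maximizing submodular functions. \emph{Information and Computation}, 257, 2017. arXiv:1510.00215.

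\bibitem{Svi04} M.~Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. \emph{Operations Research Letters}, 32(1), 2004.

\bibitem{SVW17} M.~Sviridenko, J.~Vondr\'ak, and J.~Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Mathematics of Operations Research}, 42(4), 2017.

\bibitem{Von13} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing}, 42(1), 2013.

\bibitem{ZDCHY22} Q.~Zhang, Z.~Deng, Z.~Chen, H.~Hu, and Y.~Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In \emph{Proceedings of ICML}, 2022.

\bibitem{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{Proceedings of ICML}, 2003.

\end{thebibliography}

\end{document}
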